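\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\os}[1]{\langle #1\rangle}

\title{On the Failure of the Vertex Conjecture\\ for Exchangeable Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauritzen, Rinaldo and Sadeghi conjectured that, for $4\le m<n$, marginalizing
an extremal exchangeable distribution on $n$-node graphs to $m$ nodes always
gives a vertex of the polytope of all such marginals. We disprove this for every
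$m\ge4$, and show that it fails for all $n\ge m+(1+o(1))\,m/\log_2 m$ as
$m\to\infty$. For $n$ large in terms of $m$, we determine exactly the largest
dimension of a face that has such a marginal in its relative interior. For fixed
$m$, almost every graph attains this dimension. The case $n=m+1$ of the
conjecture, which remains open, implies the Kelly--Ulam reconstruction
conjecture.
\end{abstract}

\section{Introduction}

An exchangeable distribution on graphs with $n$ nodes is a mixture of extremal
ones, each obtained by labeling one fixed graph at random. When only $m$ of the
nodes are observed, the distributions that can arise form a polytope. It is
natural to ask whether an extremal distribution remains extremal in this
polytope. If it does not, the sample from one fixed network has exactly the law
of a sample from a network drawn at random from several others.

For binary sequences, in the geometric setting of \citet{diaconis}, extremality
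is never lost when $m\ge2$, since the law of two coordinates determines the
variance of the total. \citet[Section~2]{lrs} conjectured that it is never lost
for graphs when $4\le m<n$. We call this the \emph{vertex conjecture}.

We show that the conjecture is false, and measure by how much. There are three
main results.
(1) For each $m\ge4$ there is a finite threshold $N(m)>m$ such that the
conjecture fails exactly when $n\ge N(m)$. We prove that $N(4)=6$, that
$N(m)\le 2m$, and that
\[
  N(m)\le m+(1+o(1))\frac{m}{\log_2 m}\qquad (m\to\infty).
\]
Thus $N(m)/m\to1$: hiding a vanishing fraction of the nodes can destroy
extremality.
(2) The conjecture says that the smallest face containing the marginal of an
extremal distribution has dimension $0$. We show that the correct upper bound is
the number of connected unlabeled graphs with more than $m/2$ and at most $m$
nodes. For fixed $m$ and $n\to\infty$, almost every graph attains this bound.
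(3) We do not settle the conjecture in the whole of the narrow range left by
(1), but we show that a proof there would settle old problems. Its truth for
$n=m+1$ and all odd $m\ge5$ would imply the reconstruction conjecture, and
$N(m)-m\to\infty$ would imply Kelly's conjecture on reconstruction after any
fixed number of deletions.

\medskip
\noindent{\bf Related Work.}
Polytopes of subgraph counts govern likelihood inference in exponential random
graph models \citep{rfz} and were studied by \citet{en}. We know of no earlier
resolution of the vertex conjecture. The algebra of subgraph counts that we use
goes back to \citet{whitney}, \citet{kelly} and \citet{els}. Our statement about
almost every graph depends on a local limit theorem of \citet{ssz}. The rest of
(1)--(3) is proved from first principles.

The closest work concerns reconstruction from small subgraphs; see the survey of
\citet{kw}. \citet{kelly} conjectured that for each $\ell$ there is an $M_\ell$
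such that every graph with at least $M_\ell$ nodes is determined by the multiset
of subgraphs left by deleting $\ell$ nodes. \citet{nydl} proved that, for each
$c<1$, there are non-isomorphic graphs of arbitrarily large order $\nu$ with the
same multiset of $\lfloor c\nu\rfloor$-node induced subgraphs. Hence $M_\ell$
must be superlinear, which is the bound recorded in the survey. Combined with
our Lemma~\ref{lem:double}, his theorem would already give
$\liminf N(m)/m=1$. To cover every large $m$ and obtain a rate we construct
explicit pairs, which also show that $M_\ell\ge(1-o(1))\,\ell\log_2\ell$. We know
N\'ydl's theorem only through its statement, and do not claim that our mechanism
differs from his. \citet{ivanov} recently proved a result of a related kind: two
non-isomorphic graphs can share almost all of their one-node-deleted subgraphs.

Section~\ref{sec:geometry} introduces the polytopes and gives a six-node
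counterexample. Section~\ref{sec:counts} identifies a face containing the
marginal of a given graph. Section~\ref{sec:main} proves the bounds on $N(m)$ and
result (3), and Section~\ref{sec:faces} proves result (2).

\medskip
\noindent{\bf Notation.}
Graphs are finite and simple. They have \emph{nodes}, while polytopes have
\emph{vertices}. We write $|G|$ for the number of nodes of $G$, $G+G'$ for the
node-disjoint union, and $2G$ for $G+G$. The path and the complete graph on $j$
nodes are $P_j$ and $K_j$, and $K_{1,j}$ is the star with $j$ leaves. Let $G[U]$
be the subgraph induced by a node set $U$, and let $I(F,G)$ be the number of sets
$U$ with $G[U]\cong F$. The \emph{$j$-deck} of $G$ is the vector of the numbers
$I(F,G)$, indexed by the unlabeled graphs $F$ with $j$ nodes. Let $X_F(G)$ be the
number of subgraphs of $G$, not necessarily induced, that are isomorphic to $F$.
Finally, $[n]=\{1,\dots,n\}$, and $\cC_j$ is the set of connected unlabeled graphs
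with at least $2$ and at most $j$ nodes.

\section{Marginal polytopes: geometry and a first example}\label{sec:geometry}

As in \citet{lrs}, let $\cE_n$ be the simplex of distributions on graphs with
node set $[n]$ that are invariant under relabeling. Its vertices are the uniform
distributions $p_{[G]}$ on isomorphism classes. Let $\Pi_n^m$ be the linear map
taking the law of a graph on $[n]$ to the law of the subgraph induced by $[m]$.
Set
\[
  q_m(G)=\Pi^m_n\,p_{[G]},\qquad
  \cM_{m,n}=\Pi_n^m(\cE_n)=\conv\{q_m(G):|G|=n\}.
\]

\begin{definition}
Let $4\le m<n$. For $|G|=n$, the {\bf face dimension} $d_m(G)$ is the dimension
of the smallest face of $\cM_{m,n}$ containing $q_m(G)$. The vertex conjecture
{\bf holds at} $(m,n)$ if $d_m(G)=0$ whenever $|G|=n$. We let $N(m)$ be the least
$n>m$ at which it fails, with $N(m)=\infty$ if there is none.
\end{definition}

The probability that $q_m(G)$ gives to a graph $F$ on $[m]$ is
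$|\mathrm{Aut}(F)|\,I(F,G)\,(n-m)!/n!$. So $q_m(G)$ is a rescaled $m$-deck.
Smaller decks are linear functions of it, by the double counting identity of
\citet{kelly}:
\begin{equation}\label{eq:kelly}
  \binom{n-|F|}{m-|F|}I(F,G)=\sum_{|F'|=m}I(F,F')\,I(F',G),
  \qquad |F|\le m\le n=|G|.
\end{equation}

We collect all decks in one polynomial. Take a variable $t_H$ of degree $|H|$ for
each connected unlabeled graph $H$, including $K_1$. Let $t^F$ be the product of
the variables of the components of $F$, with multiplicity, and put
\[
  Z(G)=\sum_{U\subseteq V(G)}t^{G[U]}=\sum_F I(F,G)\,t^F .
\]
The constant term is $1$, and
\begin{equation}\label{eq:mult}
  Z(G+G')=Z(G)\,Z(G').
\end{equation}
Let $Z_m(G)$ be the sum of the terms of degree at most $m$. For fixed $n\ge m$,
equation \eqref{eq:kelly} shows that $q_m(G)$ and $Z_m(G)$ are linear functions
of each other.

\begin{lemma}\label{lem:mono}
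The vertex conjecture fails at $(m,n)$ for every $n\ge N(m)$.
\end{lemma}

\begin{proof}
If $q_m(G)$ is not a vertex, then $Z_m(G)$ is a convex combination of polynomials
$Z_m(G_i)\ne Z_m(G)$ with $|G_i|=|G|$. Multiplication by $Z(K_1)=1+t_{K_1}$ is an
invertible linear map modulo terms of degree greater than $m$. By
\eqref{eq:mult}, $Z_m(G+K_1)$ is therefore a convex combination of the polynomials
$Z_m(G_i+K_1)\neq Z_m(G+K_1)$. So $q_m(G+K_1)$ is not a vertex either.
\end{proof}

We name ten of the four-node graphs: $\mathsf O$ has no edges, $\mathsf E$ has one
edge, $\mathsf V=P_3+K_1$, $\mathsf M=2K_2$, $\mathsf T=K_3+K_1$,
$\mathsf S=K_{1,3}$, $\mathsf P=P_4$, $\mathsf C$ is the $4$-cycle, $\mathsf W$ is a
triangle with a pendant edge, and $\mathsf D$ is $K_4$ less an edge.

\begin{example}\label{ex:six}
The following three graphs have six nodes. Their $4$-decks are shown below, all
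other entries being zero.
\[
\begin{array}{l|ccccc}
 &\mathsf O&\mathsf E&\mathsf V&\mathsf M&\mathsf S\\ \hline
 K_{1,3}+K_2&2&3&6&3&1\\
 2P_3&1&4&6&4&0\\
 K_{1,4}+K_1&5&0&6&0&4
\end{array}
\]
Hence $q_4(K_{1,3}+K_2)=\frac34\,q_4(2P_3)+\frac14\,q_4(K_{1,4}+K_1)$, and the
conjecture fails at $(4,6)$.
\end{example}

\section{Subgraph counts and faces}\label{sec:counts}

A {\bf statistic of order $j$} is a real linear combination of the constant $1$
and the functions $I(F,\cdot)$ with $|F|\le j$. By M\"obius inversion over edge
sets, we may use $X_F$ in place of $I(F,\cdot)$. By \eqref{eq:kelly}, on graphs
with a fixed number $n\ge m$ of nodes, every statistic of order $m$ is a linear
function of $q_m(G)$. The {\bf weight} of a monomial $X_{H_1}\cdots X_{H_s}$ is
$|H_1|+\dots+|H_s|$. The next lemma is classical \citep{whitney}.

\begin{lemma}\label{lem:whitney}
\begin{enumerate}
\item[(a)] The product of statistics of orders $j$ and $j'$ is a statistic of
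order $j+j'$.
\item[(b)] Every statistic of order $j$ is a polynomial in $X_{K_1}$, the number
of nodes, and the counts $X_H$, $H\in\cC_j$, whose monomials have weight at most
$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $X_{F_1}(G)\cdots X_{F_s}(G)$ counts $s$-tuples of subgraphs of $G$.
Put $F=F_1+\dots+F_s$. Grouping the tuples by their union gives
\[
  X_{F_1}\cdots X_{F_s}=c\,X_F+\sum_{|F'|<|F|}c_{F'}X_{F'},
\]
where the coefficients do not depend on $G$ and $c>0$. This proves (a). For (b),
let the $F_i$ be the components of $F$, solve for $X_F$, and use induction on
$|F|$.
\end{proof}

From now on $m\ge4$ and $k=\lfloor m/2\rfloor$. We split the connected counts into
\[
  x(G)=\bigl(X_H(G):H\in\cC_k\bigr),\qquad
  y(G)=\bigl(X_H(G):H\in\cC_m\setminus\cC_k\bigr),
\]
and write $\delta_m=|\cC_m|-|\cC_k|$ for the length of $y$. By \eqref{eq:kelly}
and Lemma~\ref{lem:whitney}(b), two graphs with $n\ge k$ nodes have the same value
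of $x$ if and only if they have the same $k$-deck. The variance argument for
sequences applies to $x$, and gives the following.

\begin{lemma}\label{lem:face}
Let $|G|=n>m$. Then
\[
  \Phi(G)=\conv\{q_m(G'):|G'|=n,\ x(G')=x(G)\}
\]
is a face of $\cM_{m,n}$, and it contains no point $q_m(G')$ with $|G'|=n$ and
$x(G')\ne x(G)$. The map $q_m(G')\mapsto y(G')$ extends to an affine isomorphism
from $\Phi(G)$ onto
\[
  Q(G)=\conv\{y(G'):|G'|=n,\ x(G')=x(G)\}\subset\mathbb R^{\delta_m}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:whitney}(a), the function $G'\mapsto\|x(G')-x(G)\|^2$ is a
statistic of order $2k\le m$. On $n$-node graphs it therefore equals
$\lambda(q_m(G'))$ for a linear functional $\lambda$. This functional is
non-negative on $\cM_{m,n}$, and vanishes at $q_m(G')$ exactly when $x(G')=x(G)$.
The first assertion follows.

The coordinates of $y$ are statistics of order $m$, so $y(G')=Y(q_m(G'))$ for a
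linear map $Y$. Conversely, apply Lemma~\ref{lem:whitney}(b) to the entries of the
$m$-deck. Since $2(k+1)>m$, a monomial of weight at most $m$ has degree at most one
in the coordinates of $y$. Once $n$ and $x(G')=x(G)$ are fixed, it follows that
$q_m(G')=T(y(G'))$ for an affine map $T$. The maps $Y$ and $T$ are mutually inverse
on the points generating $\Phi(G)$ and $Q(G)$, and hence on their convex hulls.
\end{proof}

\begin{corollary}\label{cor:half}
If $|G|=n>m$ and $G$ is determined up to isomorphism, among $n$-node graphs, by
its $\lfloor m/2\rfloor$-deck, then $q_m(G)$ is a vertex of $\cM_{m,n}$.
\end{corollary}

\begin{proof}
The face $\Phi(G)$ is a single point.
\end{proof}

\begin{corollary}\label{cor:four}
$N(4)=6$.
\end{corollary}

\begin{proof}
By Example~\ref{ex:six}, it is enough to prove the conjecture at $(4,5)$. Suppose
that $|G|=5$ and $q_4(G)$ is not a vertex. Then it is a combination, with positive
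weights, of at least two distinct points $q_4(G_i)\ne q_4(G)$. These lie in the
face $\Phi(G)$, so each $G_i$ has as many edges as $G$. Moreover, the support of the
$4$-deck of each $G_i$ is contained in that of $G$.

Taking complements if necessary, we may assume that $G$ has at most five edges.
There is only one graph with no edges and one with a single edge. The others are
listed below by their edges, together with the supports of their $4$-decks.
\[
\begin{array}{ll|ll|ll}
\multicolumn{2}{c|}{\text{two or three edges}}&
\multicolumn{2}{c|}{\text{four edges}}&
\multicolumn{2}{c}{\text{five edges}}\\ \hline
12,23&\mathsf{OEV}&12,13,14,15&\mathsf{OS}&12,23,34,45,15&\mathsf{P}\\
12,34&\mathsf{EM}&12,13,14,45&\mathsf{EVSP}&12,13,23,14,25&\mathsf{VPW}\\
12,13,23&\mathsf{ET}&12,23,34,45&\mathsf{VMP}&12,23,34,14,15&\mathsf{VSPC}\\
12,13,14&\mathsf{OVS}&12,23,34,14&\mathsf{VC}&12,13,23,14,45&\mathsf{MTPW}\\
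12,23,34&\mathsf{EVP}&12,13,23,14&\mathsf{EVTW}&12,13,23,14,15&\mathsf{ESW}\\
12,23,45&\mathsf{EVM}&12,13,23,45&\mathsf{MT}&12,13,23,14,24&\mathsf{VTD}
\end{array}
\]
Only the $5$-cycle has its support contained in that of another graph with the
same number of edges. So every $G_i$ is the $5$-cycle, a contradiction.
\end{proof}

\section{Counterexamples with few unobserved nodes}\label{sec:main}

\subsection{A doubling identity}

By Corollary~\ref{cor:half}, a counterexample needs graphs that share a $k$-deck.
The next lemma turns any such pair with small enough components into a
counterexample.

\begin{lemma}\label{lem:double}
Let $A$ and $B$ be non-isomorphic graphs with $\nu>k$ nodes and the same $k$-deck.
Suppose that all their components have fewer than $m$ nodes. Let $n\ge2\nu$, and
let $R$ consist of $n-2\nu$ isolated nodes. Then
\begin{equation}\label{eq:mid}
  q_m(A+B+R)=\tfrac12\,q_m(2A+R)+\tfrac12\,q_m(2B+R).
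\end{equation}
Each of the three graphs is determined among $n$-node graphs by its $m$-deck, and
the three points are distinct. In particular, $N(m)\le2\nu$.
\end{lemma}

\begin{proof}
Note that $n\ge2k+2>m$. By \eqref{eq:kelly}, every term of $Z(A)-Z(B)$ has degree
at least $k+1$. By \eqref{eq:mult},
\[
  Z(2A+R)+Z(2B+R)-2Z(A+B+R)=\bigl(Z(A)-Z(B)\bigr)^2Z(R).
\]
Every term on the right has degree at least $2k+2>m$. Comparing terms of degree
$m$ gives \eqref{eq:mid}.

The rest is a standard counting argument \citep[see][Section~6]{kw}. A graph has a
component with at least $m$ nodes if and only if it has a connected induced
subgraph with exactly $m$ nodes, and the $m$-deck shows whether this is so.
Suppose that $G$ has no such component, and let $c_H(G)$ be the number of its
components isomorphic to $H$. For connected $F$ with $|F|<m$,
\[
  I(F,G)=c_F(G)+\sum_{H\text{ connected},\ |F|<|H|<m}I(F,H)\,c_H(G).
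\]
By \eqref{eq:kelly} and downward induction on $|F|$, the $m$-deck determines every
$c_F(G)$, and hence $G$. Finally, $A\not\cong B$ means that $c_H(A)\ne c_H(B)$ for
some $H$. The three graphs then have three different values of $c_H$, so their
$m$-decks are distinct.
\end{proof}

\begin{example}\label{ex:paths}
Let $A=P_{k+1}+P_{k-1}$ and $B=2P_k$. Their connected subgraphs are paths, and for
$1\le j\le k$ both contain $2(k+1-j)$ copies of $P_j$. So they have the same
$k$-deck, which is a special case of a result of \citet{sw}. Since $k+1<m$,
Lemma~\ref{lem:double} gives $N(m)\le4k$.

This example also shows that Corollary~\ref{cor:half} is sharp for every $m\ge4$.
Exactly one set of $k+1$ nodes of $A+B$ induces a connected graph. A connected graph
with more than $k+1$ nodes has at least two such sets. So any graph with the same
$(k+1)$-deck as $A+B$ has components with at most $k+1$ nodes, and the counting
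argument above shows that it is isomorphic to $A+B$. Thus $A+B$ is determined by
its $(\lfloor m/2\rfloor+1)$-deck, although $q_m(A+B)$ is not a vertex.
\end{example}

\subsection{Pairs of graphs with equal large decks}

We now look for pairs in which $\nu$ is barely larger than $k$. We attach $r$ paths
of different lengths to a small graph that records only the parity of their
arrangement. That graphs of order about $2^r$ can have the alternating group of
degree $r$ as their automorphism group is known \citep[see][]{liebeck}. The version
below is in the spirit of the parity gadgets of \citet{cfi}.

Fix $r\ge3$. An {\bf oriented set} $\os{i_1,\dots,i_s}$ is a sequence of $s\ge1$
distinct elements of $[r]$, taken up to even rearrangements. Its \emph{level} is
$s$ and its \emph{support} is $\{i_1,\dots,i_s\}$. A singleton supports one oriented
set, and each larger set supports two. Let $O_r$ be the graph whose nodes are all
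the oriented sets except $\os{2,1,3,\dots,r}$, and whose edges are the pairs of nodes
of the forms
\[
  \bigl\{\os{i_1,\dots,i_s},\os{i_1,\dots,i_s,j}\bigr\}
  \qquad\text{and}\qquad
  \bigl\{\os{i,j},\os{j,i}\bigr\}.
\]
It has $\kappa_r=2^{r+1}-r-3$ nodes. We call $\os1,\dots,\os r$ its
\emph{terminals}.

\begin{lemma}\label{lem:gadget}
The graph $O_r$ is connected and has minimum degree at least $2$. A permutation
$\pi$ of the terminals extends to an automorphism of $O_r$ if and only if it is
even.
\end{lemma}

\begin{proof}
A terminal has $r-1$ neighbors. The node $\os{i,j}$ has exactly one neighbor on
level $1$, namely $\os i$, and exactly one on level $2$, namely $\os{j,i}$. A node
on level $s\ge3$ can be written with any element of its support in the last
position. It therefore has $s$ neighbors on level $s-1$, and its support is the
union of theirs. These facts give the first assertion.

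An even permutation of $[r]$ acts on the oriented sets, fixes the omitted one and
preserves edges. So it gives an automorphism.

Conversely, let $\varphi$ be an automorphism with $\varphi\os i=\os{\pi(i)}$ for all
$i$. The level of a node is one more than its distance from the set of terminals,
so $\varphi$ preserves levels. We claim that, for every node,
\[
  \varphi\os{i_1,\dots,i_s}=\os{\pi(i_1),\dots,\pi(i_s)}.
\]
For $s=2$ this follows from the description of the neighbors of $\os{i,j}$. Let
$s\ge3$ and assume the claim on level $s-1$. Taking the union of the supports of
its neighbors on that level, we see that $\varphi\os{i_1,\dots,i_s}$ has support
$\{\pi(i_1),\dots,\pi(i_s)\}$. It is also adjacent to
$\os{\pi(i_1),\dots,\pi(i_{s-1})}$. Only $\os{\pi(i_1),\dots,\pi(i_s)}$ can have both
properties, which proves the claim. In particular $\os{\pi(1),\dots,\pi(r)}$ is a
node of $O_r$, so $\pi$ is even.
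\end{proof}

The next proof uses the tail-exchange involution familiar from the work of
\citet{lindstrom} and \citet{gv} on non-intersecting paths.

\begin{lemma}\label{lem:pair}
For all integers $L\ge r\ge3$ there are non-isomorphic connected graphs $A$ and $B$
with
\[
  \nu=\kappa_r+rL-\binom r2
\]
nodes that have the same $j$-deck for every $j<\nu-\kappa_r-L=(r-1)L-\binom r2$.
\end{lemma}

\begin{proof}
For a permutation $\sigma$ of $[r]$, form $G_\sigma$ from $O_r$ as follows. For each
$i\in[r]$, add a path on new nodes
\[
  (i,1),\ (i,2),\ \dots,\ (i,L-r+\sigma(i)),
\]
in this order, and join $(i,1)$ to $\os i$. We call $d$ the \emph{depth} of $(i,d)$.
There are $rL-\binom r2$ path nodes, and their depths lie in $[L]$.

Repeatedly removing nodes of degree one from $G_\sigma$ leaves exactly $O_r$. The
terminals are the nodes of $O_r$ that have a neighbor outside it. Hence an
isomorphism $G_\sigma\to G_\tau$ restricts to an automorphism of $O_r$ that permutes
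the terminals. Comparing path lengths, the permutation is $\tau^{-1}\sigma$. By
Lemma~\ref{lem:gadget}, $G_\sigma\cong G_\tau$ if and only if $\sigma$ and $\tau$
have the same sign. Let $A$ and $B$ be the graphs given by even and odd
permutations.

Fix $F$ with $j<(r-1)L-\binom r2$ nodes, and let
\[
  \Omega=\{(\sigma,U):U\subseteq V(G_\sigma),\ G_\sigma[U]\cong F\}.
\]
For $(\sigma,U)\in\Omega$, more than $L$ path nodes lie outside $U$, so two of them
have the same depth. Let $d$ be the least depth at which this happens. Let $a<b$ be
the two least indices such that $(a,d)$ and $(b,d)$ are nodes of $G_\sigma$ outside
$U$. Put $\sigma'=\sigma\circ(a\ b)$. Define $\psi:V(G_\sigma)\to V(G_{\sigma'})$ by
\[
  \psi(a,e)=(b,e),\qquad \psi(b,e)=(a,e)\qquad\text{for nodes of depth }e>d,
\]
and let $\psi$ fix all other nodes.

Both paths reach depth $d$, and their lengths are exchanged in $G_{\sigma'}$. So
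$\psi$ is a bijection. It becomes an isomorphism once $(a,d)$ and $(b,d)$ are deleted
from both graphs. Since $U$ avoids these two nodes, $(\sigma',\psi(U))\in\Omega$.

The set of path nodes of depth at most $d$ is unchanged by this operation, and so
is its intersection with $U$. Applying the rule to $(\sigma',\psi(U))$ therefore
selects the same $d$, $a$ and $b$, and returns $(\sigma,U)$. We have defined an
involution of $\Omega$ that reverses the sign of the permutation. Consequently
\[
  0=\sum_\sigma\operatorname{sgn}(\sigma)\,I(F,G_\sigma)
   =\frac{r!}{2}\bigl(I(F,A)-I(F,B)\bigr).\qedhere
\]
\end{proof}

\subsection{From equal decks to non-extremal marginals}

\begin{theorem}[{\bf Failure of the vertex conjecture}]\label{thm:main}
For every $m\ge4$, the vertex conjecture fails at $(m,n)$ for all $n\ge N(m)$,
where $m<N(m)\le4\lfloor m/2\rfloor$. As $m\to\infty$,
\begin{equation}\label{eq:main}
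  N(m)\le m+\frac{m}{\log_2m}+O\!\left(\frac{m\log\log m}{(\log m)^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:mono} and Example~\ref{ex:paths}.
For the second, let $m$ be large and put
\[
  r=\lfloor\log_2m-2\log_2\log_2m\rfloor .
\]
Let $L$ be the least integer with $(r-1)L-\binom r2>k$. Then $L\ge r\ge3$, and
\[
  (r-1)L-\binom r2\le k+r-1,\qquad L\le\frac{k}{r-1}+\frac r2+1 .
\]
The graphs $A$ and $B$ of Lemma~\ref{lem:pair} have the same $k$-deck, and their
order satisfies
\[
  2\nu=2\kappa_r+2L+2\Bigl((r-1)L-\binom r2\Bigr)
  \le m+\frac{m}{r-1}+2^{r+2}+r .
\]
Here $2^{r+2}\le4m/(\log_2m)^2$ and $r-1=\log_2m-O(\log\log m)$. So $2\nu$ is at most
the right-hand side of \eqref{eq:main}. In particular $\nu<m$ for large $m$, and
Lemma~\ref{lem:double} gives $N(m)\le2\nu$.
\end{proof}

\noindent{\bf Remark.}
The graph $A+B+R$ in this proof is determined by its $m$-node marginal among all
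$n$-node graphs. Yet by \eqref{eq:mid}, no test based on $m$ sampled nodes can
distinguish it from a fair random choice between two other graphs. Taking
complements gives connected examples.

\subsubsection*{Connection with graph reconstruction}

The reconstruction conjecture states that every graph with $\nu\ge3$ nodes is
determined by its $(\nu-1)$-deck. Kelly's conjecture states that, for each $\ell$,
every graph with $\nu\ge M_\ell$ nodes is determined by its $(\nu-\ell)$-deck, for
some finite $M_\ell$. We take $M_\ell$ to be the least such threshold, or infinity
if there is none.

\begin{corollary}\label{cor:recon}
\begin{enumerate}
\item[(a)] If the vertex conjecture holds at $(m,m+1)$ for every odd $m\ge5$, then
the reconstruction conjecture is true.
\item[(b)] If $N(m)-m\to\infty$, then Kelly's conjecture is true.
\item[(c)] Unconditionally, $M_\ell\ge(1-o(1))\,\ell\log_2\ell$ as $\ell\to\infty$.
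\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that two non-isomorphic graphs with $\nu\ge\max(2\ell,\ell+2)$ nodes have
the same $(\nu-\ell)$-deck. Put $m=2(\nu-\ell)+1$, so that $m\ge5$, $k=\nu-\ell$ and
$\nu<m$. Lemma~\ref{lem:double} gives $N(m)\le2\nu=m+2\ell-1$. This proves (a) and
(b).

For (c), apply Lemma~\ref{lem:pair} with
$r=\lfloor\log_2\ell-\log_2\log_2\ell\rfloor$ and $L=\ell-\kappa_r-1=(1-o(1))\ell$.
The two graphs have the same $(\nu-\ell)$-deck, and
$\nu=(1-o(1))\,\ell\log_2\ell$.
\end{proof}

\noindent{\bf Remark.}
Lemma~\ref{lem:double} and its proof apply without change to directed graphs, with
weak components in place of components. For infinitely many $\nu$ there are
non-isomorphic tournaments on $\nu$ nodes with the same $(\nu-1)$-deck
\citep{stockmeyer,kocay}. So the analogue of the vertex conjecture for directed
networks fails at $(m,m+1)$ for infinitely many $m$.

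\section{The dimension of the smallest face}\label{sec:faces}

We now determine how far from a vertex the point $q_m(G)$ can be. To treat random
graphs we need one external result, which we state first.

Fix $p\in(0,1)$. For a pair $e$ of nodes of $G$, let
$\chi_e=(1_{e\in G}-p)/\sqrt{p(1-p)}$. For $H\in\cC_m$, let
\[
  \gamma_H(G)=\sum_{H'}\ \prod_{e\in E(H')}\chi_e ,
\]
where $H'$ runs over the copies of $H$ in the complete graph on the nodes of $G$.
This is a statistic of order $|H|$. By Lemma~\ref{lem:whitney}(b),
\[
  \gamma_H(G)=\Gamma_H\bigl(|G|,X(G)\bigr),\qquad X(G)=\bigl(x(G),y(G)\bigr),
\]
for a polynomial $\Gamma_H$ that depends only on $H$ and $p$ and whose monomials
have weight at most $|H|$. The polynomial is unique, because the connected counts
are algebraically independent \citep[see][Corollary~2.6]{ssz}. In the
Erd\H{o}s--R\'enyi graph $G(n,p)$, the summands of $\gamma_H$ are orthonormal. So
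$\gamma_H$ has mean zero and variance $\sigma_H^2=X_H(K_n)$, which is at most
$n^{|H|}$ and is of that order.

\begin{lemma}[\citealp{ssz}]\label{lem:ssz}
Fix $m$, $p\in(0,1)$ and $K>0$. For all sufficiently large $n$, every integer
vector $u\in\mathbb Z^{\cC_m}$ that satisfies
\[
  |\Gamma_H(n,u)|\le K\,n^{|H|/2}\qquad\text{for all }H\in\cC_m
\]
equals $X(G)$ for some graph $G$ with $n$ nodes.
\end{lemma}

This is the existence statement that those authors draw from their Theorem~1.2.
That theorem says that, uniformly in $u\in\mathbb Z^{\cC_m}$,
\[
  \mathbb P\bigl(X(G(n,p))=u\bigr)
  \prod_{H\in\cC_m}\bigl(p(1-p)\bigr)^{|E(H)|/2}\sigma_H
  =\prod_{H\in\cC_m}\phi\!\left(\frac{\Gamma_H(n,u)}{\sigma_H}\right)+o(1),
\]
where $\phi$ is the standard normal density. Under the hypothesis of the lemma, the
product on the right is bounded away from zero.

\begin{theorem}[{\bf Sharp bound on the face dimension}]\label{thm:dim}
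Let $m\ge4$, and let $\delta_m$ be the number of connected unlabeled graphs with
more than $m/2$ and at most $m$ nodes.
\begin{enumerate}
\item[(a)] Every graph $G$ with more than $m$ nodes has $d_m(G)\le\delta_m$.
\item[(b)] For every $n\ge m2^{m-1}\delta_m$, some graph $G$ with $n$ nodes has
$d_m(G)=\delta_m$.
\item[(c)] For fixed $m$ and fixed $p\in(0,1)$, we have $d_m(G(n,p))=\delta_m$ with
probability tending to $1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The smallest face of $\cM_{m,n}$ containing $q_m(G)$ is the smallest face of
$\Phi(G)$ containing it. By Lemma~\ref{lem:face}, $d_m(G)$ is therefore the dimension
of the smallest face of $Q(G)\subset\mathbb R^{\delta_m}$ containing $y(G)$. This
proves (a). It also shows that $d_m(G)=\delta_m$ whenever
\begin{equation}\label{eq:cross}
  y(G)\pm v\in Q(G)\quad\text{for all $v$ in some basis of }\mathbb R^{\delta_m},
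\end{equation}
since $y(G)$ is then an interior point of $Q(G)$.

\smallskip
(b) We use an inclusion--exclusion construction of the kind that \citet{manvel}
applied to stars. For $H\in\cC_m\setminus\cC_k$, let $A_H$ be the disjoint union of
the graphs $H[U]$ over all $U\subseteq V(H)$ with $|H|-|U|$ even. Define $B_H$ in the
same way with $|H|-|U|$ odd. For connected $F$ the count $X_F$ is additive over
disjoint unions, so
\[
  X_F(A_H)-X_F(B_H)=\sum_{U\subseteq V(H)}(-1)^{|H|-|U|}X_F(H[U]).
\]
A copy of $F$ in $H$ contributes $1$ to this sum if it uses every node of $H$, and
$0$ otherwise. So the sum is the number of spanning subgraphs of $H$ isomorphic to
$F$.

It follows that $|A_H|=|B_H|$ and $x(A_H)=x(B_H)$. The vector $v_H=y(A_H)-y(B_H)$
has entry $1$ at $H$, and its other non-zero entries are at graphs with fewer edges
than $H$. Hence the vectors $v_H$ form a basis of $\mathbb R^{\delta_m}$.

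The graph $A_H+B_H$ has $|H|2^{|H|-1}\le m2^{m-1}$ nodes. Let $G$ be the disjoint
union of these $\delta_m$ graphs, with isolated nodes added to reach $n$ nodes.
Replacing $B_H$ by a copy of $A_H$ preserves $n$ and $x$ and adds $v_H$ to $y$. The
opposite replacement subtracts $v_H$. So \eqref{eq:cross} holds.

\smallskip
(c) Fix $K>0$. By Chebyshev's inequality, with probability at least
$1-|\cC_m|/K^2$ the graph $G=G(n,p)$ satisfies
\begin{equation}\label{eq:typical}
  |\Gamma_H(n,X(G))|\le K\,n^{|H|/2}\qquad\text{for all }H\in\cC_m .
\end{equation}
Take such a $G$. Let $F\in\cC_m\setminus\cC_k$, and let $e_F$ be the corresponding
unit vector. For $H\in\cC_m$ we have $2|F|>m\ge|H|$. So $\Gamma_H$ has degree at most
one in the variable $X_F$. The coefficient of that variable is a polynomial whose
monomials have weight at most $|H|-|F|<|H|/2$, and it is zero if $|H|<|F|$. Since
$0\le X_{F'}(G)\le n^{|F'|}$ for every $F'$, we obtain
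\[
  \bigl|\Gamma_H(n,X(G)\pm e_F)-\Gamma_H(n,X(G))\bigr|
  =O\bigl(n^{|H|-|F|}\bigr)=o\bigl(n^{|H|/2}\bigr),
\]
with constants depending only on $m$ and $p$.

For large $n$, the integer vectors $X(G)\pm e_F$ therefore satisfy the hypothesis of
Lemma~\ref{lem:ssz} with $K+1$ in place of $K$. So there are $n$-node graphs $G'$
with $x(G')=x(G)$ and $y(G')=y(G)\pm e_F$. Thus \eqref{eq:cross} holds for every $G$
satisfying \eqref{eq:typical}, and
\[
  \liminf_{n\to\infty}\mathbb P\bigl(d_m(G(n,p))=\delta_m\bigr)\ge1-|\cC_m|/K^2 .
\]
Since $K$ is arbitrary, the proof is complete.
\end{proof}

\noindent{\bf Remark.}
In an exponential random graph model whose sufficient statistics have order $m$, the
log-probability of $G$ is a linear function of $q_m(G)$. If $d_m(G)=\delta_m$, then
$q_m(G)$ lies in the relative interior of $\Phi(G)$. So if $G$ is a mode of the
model, every graph with the same $\lfloor m/2\rfloor$-deck is also a mode. For fixed
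$m\ge4$, almost no graph is the unique mode, up to isomorphism, of any such model.

\section{Conclusions}

The $m$-node marginal of an extremal exchangeable distribution forces the counts of
subgraphs with at most $m/2$ nodes to be non-random in every exchangeable extension
to $n$ nodes. For fixed $m$ and a typical large graph, each remaining connected count
on at most $m$ nodes can fluctuate in both directions. The number of these free
directions can be expressed through the manifolds $\cD_j$ of dissociated
distributions of \citet{lrs}. Their dimension formula gives
\[
  \delta_m=\dim\cD_m-\dim\cD_{\lfloor m/2\rfloor}.
\]
Almost all unlabeled graphs are connected, so $\delta_m/\dim\cE_m\to1$. The faces
that were conjectured to be points can thus have almost the dimension of the whole
model, as Table~\ref{tab:dim} shows.

\begin{table}[ht]
\centering
\caption{The dimension of $\cE_m$ and the largest face dimension
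$\delta_m$.}\label{tab:dim}
\smallskip
\begin{tabular}{l|rrrrrr}
$m$&4&5&6&7&8&9\\ \hline
$\dim\cE_m$&10&33&155&1,043&12,345&274,667\\
$\delta_m$&8&29&139&992&12,103&273,183
\end{tabular}
\end{table}

Theorem~\ref{thm:main} determines $N(m)$ to first order. The size of $N(m)-m$
remains open, between $1$ and $(1+o(1))\,m/\log_2m$. By Corollary~\ref{cor:recon},
even the lower bound $N(m)-m\ge2$ for all $m\ge4$ would prove the reconstruction
conjecture.

\end{document}
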